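# The size of complete and truncated codifferentials of piecewise affine functions in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous piecewise affine functions on $\mathbb R^n$ with $N$ affine components are considered, for fixed $n$. It is proved that every such function is the sum of a maximum and a minimum of $N^{n+1}(\log N)^{O(1)}$ affine functions. The classical bound is $O(N^{2n})$. An example shows that the exponent $n+1$ cannot be lowered. For codifferentials that need only be continuous locally, as in the method of truncated codifferential descent, the worst-case number of vertices is shown to be $N^{n+o(1)}$ when $n\ge2$.

**Key words:** codifferential, truncated codifferential, quasidifferential, DC decomposition, piecewise affine function, hyperplane arrangement.

## 1. Introduction

The method of truncated codifferential descent of Demyanov, Bagirov and Rubinov (2002) is developed for a class of functions whose basic example is

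$$f(x)=\max_{i\in I}\varphi_i(x)+\min_{j\in J}\psi_j(x),\qquad x\in\mathbb R^n. \tag{1}$$

The complete codifferential of (1) is generated by $|I|+|J|$ points. Truncation discards some of them and retains only local continuity. Each vertex of the hyperdifferential that is examined costs a nearest point problem and a line search. In their Remark 3.1 these authors observe that a max-min function

$$f(x)=\max_{s}\min_{k\in S_s}f_k(x),\qquad S_s\subset\{1,\dots,N\}, \tag{2}$$

can also be brought to the form (1), but they do not estimate $I$ and $J$. We ask how large these sets must be and how much truncation can save. We answer both questions, up to a factor $N^{o(1)}$, for affine $f_k$ and fixed $n$.

Decompositions of piecewise affine functions go back to Melzer (1986) and Kripfganz and Schulze (1987). The standard construction adds to $f$ a large multiple of $\sum_{k<i}|f_k-f_i|$. It gives $O(N^{2n})$ pieces (compare Hertrich et al., 2023), and this is the best general bound known to us for fixed $n$. Tran and Wang (2024) found minimal decompositions of positively homogeneous functions in the plane. Brandenburg et al. (2025) showed that the proposed extension of this approach fails in higher dimensions, and described the decompositions compatible with a prescribed complex. Dolgopolik (2020) proved that codifferential descent can minimize a piecewise affine function globally once a representation (1) is available.

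The closest earlier result is due to Zanotti (2025). He showed that $\mathbb R^n$ splits into $O(N^{n+1})$ convex sets on which $f$ is affine, and that $N^{n+1-o(1)}$ sets may be needed. This does not yield a decomposition, because a convex partition need not consist of the linearity regions of any convex function.

We prove that $N^{n+1}(\log N)^{O(1)}$ affine functions always suffice in (1), with no assumption of general position. We also show that $N^{n+1-o(1)}$ affine functions may be necessary. For locally continuous codifferentials and $n\ge2$ we obtain the corresponding bounds $N^n(\log N)^{O(1)}$ and $N^{n-o(1)}$. Thus truncation saves one power of $N$ in the worst case, and no choice of codifferential saves more in the exponent.

The construction follows the selection algorithm of Hoare (1961), which locates $f(x)$ among the numbers $f_k(x)$ by comparing them with a few pivots. The main difficulty is to turn these adaptive comparisons into a single convex function without creating too many pieces. The pieces are counted by random sampling in the manner of Clarkson and Shor (1989), using a theorem of Aronov et al. (1994). The lower bounds use Zanotti's example.

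Section 2 collects definitions and known facts. The decomposition is constructed in Section 3, and its size is estimated in Section 4. Section 5 contains the lower bounds and the results on truncation. Conclusions are drawn in Section 6.

## 2. Piecewise affine and codifferentiable functions

Throughout, $N\ge2$, $[N]=\{1,\dots,N\}$, $t_+=\max\{t,0\}$, and logarithms are binary. Constants in $O(\cdot)$ depend only on the dimension. We write $\tilde O(X)$ for $O(X\log^CN)$, where $C$ also depends only on the dimension.

A continuous function $f$ is a *selection* of $f_1,\dots,f_N$ if $f(x)\in\{f_1(x),\dots,f_N(x)\}$ for all $x$. A *piecewise affine function with at most $N$ components* is a selection of $N$ affine functions.

A *codifferential* of $f$ at $y$ is a pair of compact convex sets $\underline df(y),\overline df(y)\subset\mathbb R^{n+1}$, the hypodifferential and the hyperdifferential, such that

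$$f(y+\Delta)=f(y)+\max_{[a,v]\in\underline df(y)}[a+(v,\Delta)]+\min_{[b,w]\in\overline df(y)}[b+(w,\Delta)]+o(\|\Delta\|) \tag{3}$$

and $\max a=\min b=0$. The faces $a=0$ and $b=0$ form a *quasidifferential*: the directional derivative $f'(y,\cdot)$ is the maximum of $(v,\cdot)$ over the first face plus the minimum of $(w,\cdot)$ over the second (Demyanov and Rubinov, 1995).

The *complete codifferential* of a representation (1) is

$$\begin{aligned}\underline df(y)&=\operatorname{co}\{[\varphi_i(y)-\max_s\varphi_s(y),\ \varphi_i'(y)]:i\in I\},\\ \overline df(y)&=\operatorname{co}\{[\psi_j(y)-\min_s\psi_s(y),\ \psi_j'(y)]:j\in J\}.\end{aligned} \tag{4}$$

By a *truncated family* we mean a family of codifferential mappings $D_xf$, $x\in\mathbb R^n$, with two properties. Each $D_xf$ is Hausdorff continuous on the open ball $S_\delta(x)$, where $\delta>0$ does not depend on $x$. The remainder in (3) is uniform in $x$ and in $y\in S_\delta(x)$. These are conditions (6) and (7) of Demyanov et al. (2002). We do not require $D_xf$ to be obtained by deleting points from one global representation.

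We use the following published results.

**(A)** (Ovchinnikov, 2002.) A selection of finitely many affine functions on a closed convex set with nonempty interior has a representation (2) in terms of these functions.

**(B)** (Hoffman, 1952.) Given a polyhedral cone $Q$ and linear forms $z_1,\dots,z_r$, there is $H$ such that every $x\in Q$ lies within distance $H\sum_s|z_s(x)|$ of $\{y\in Q:z_1(y)=\dots=z_r(y)=0\}$.

**(C)** (Aronov et al., 1994.) In an arrangement of $r$ hyperplanes in $\mathbb R^D$, $D\ge2$, let $|P|$ denote the number of faces of a cell $P$. Then $\sum_P|P|^2=O(r^D\log^{\lfloor D/2\rfloor-1}r)$.

**(D)** (Balogh et al., 2004; see Zanotti, 2025, Corollary 3.5.) For every large $m$ there is a piecewise affine function on $\mathbb R$ with at most $m$ components and at least $m^2\,2^{-O(\sqrt{\log m})}$ breakpoints.

Call $\chi'(x,v)+\chi'(x,-v)$ the *jump* of $\chi$ at $(x,v)$. The next statement combines two standard devices: testing convexity across walls (see Brandenburg et al., 2025, Proposition 3.6) and using rapidly decreasing weights.

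**PROPOSITION 2.1.** *Let $\chi_1,\dots,\chi_q$ and $f$ be selections of finitely many linear forms on $\mathbb R^d$. Assume that for all $x$, and all $v$ outside a fixed finite union of hyperplanes, one of the following holds at $(x,v)$:*

- *the first nonzero jump among those of $\chi_1,\dots,\chi_q$ is positive;*
- *the jumps of $\chi_1,\dots,\chi_q$ and $f$ all vanish.*

*Then $h=\sum_sM^{q+1-s}\chi_s$ and $h+f$ are convex for large $M$.*

*Proof.* Take a hyperplane arrangement on whose cells all the functions are linear. For each wall between two cells choose a relative interior point and a permitted transversal direction. For large $M$ the jumps of $h$ and $h+f$ at these finitely many pairs are nonnegative. The sign of a jump across a wall does not depend on the choice of the pair. Hence $h$ and $h+f$ are convex on every line that crosses the hyperplanes transversally and avoids faces of codimension at least two. Such lines are dense, and the functions are continuous. □

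## 3. A method of decomposition

Let $\ell_1,\dots,\ell_N$ be distinct linear forms on $\mathbb R^d$, $d\ge2$, whose differences span the dual space. Let $f$ be a selection of them, and put
$$A(x)=\{k:\ell_k(x)=f(x)\}.$$
Note that $A(y)\subset A(x)$ for $y$ near $x$.

Fix a *level function* $\lambda:[N]\to\{0,\dots,c\}$ that takes the value $0$, and put $R_j=\{k:\lambda(k)<j\}$. Thus $R_0=\emptyset\ne R_1$ and $R_{c+1}=[N]$. The levels will be chosen in Section 4.

We first describe the comparisons. Call $x$ *plain* if the values $\ell_k(x)$ are distinct. Given a plain point $x$ and an index $p$, let $W_j$ be the set of those $k$ for which the closed interval with ends $\ell_p(x),\ell_k(x)$ contains no $\ell_i(x)$ with $i\in R_j$. A *test* is a pair $(k,i)$ of distinct indices that both lie in $W_{\lambda(i)}$. The *record* of $(x,p)$ consists of $p$, the tests, and the signs of $\ell_k(x)-\ell_i(x)$ for all tests.

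We have $W_0=[N]$, and $p\in W_j$ whenever $W_j\neq\emptyset$. To obtain $W_{j+1}$, remove from $W_j$ each $k$ such that the value of some $i\in W_j$ of level $j$ lies weakly between the values of $p$ and $k$. This is decided by the tests with $\lambda(i)=j$. Induction on $j$ gives two facts.

**(R1)** Any $N$ distinct numbers that satisfy the inequalities of a record produce that record, with the same $p$.

**(R2)** For $j\le\lambda(p)$ the record determines $W_j$, the side of $\ell_p(x)$ on which each $\ell_k(x)$ with $k\notin W_j$ lies, and the indices of $R_j$ whose values are nearest to $\ell_p(x)$ from below and from above.

The weak inequalities of a record define a full-dimensional cone. It is pointed, since an index of level $0$ is compared with all the others. A *flag* of such a cone is a chain of faces $F_1\subset\dots\subset F_{d-1}$ with $\dim F_r=r$. Let $\Phi(\lambda)$ be the sum, over all records, of the numbers of flags of their cones.

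Next we measure clusters of nearly equal values. Call a nonempty set $B\subset[N]$ *closed* if it contains every $k$ with $\ell_k\in\operatorname{aff}\{\ell_i:i\in B\}$. Let $\dim B$ be the dimension of this affine hull, and let $\operatorname{cl}S$ be the smallest closed set containing $S$. The sets $A(x)$ are closed. For closed $B$ fix an index $\pi(B)\in B$ of smallest level and put

$$\nu_B=\sum_{k\in B}|\ell_k-\ell_{\pi(B)}|.$$

Then $|\ell_k-\ell_i|\le\nu_B$ for $k,i\in B$. Differences of forms in $\operatorname{cl}S$ are linear combinations of differences of forms in $S$. Hence there is $\Gamma$ such that

$$\nu_{\operatorname{cl}S}\le\Gamma\max_{k,i\in S}|\ell_k-\ell_i|\quad\text{for all nonempty }S\subset[N]. \tag{5}$$

By (B) we can choose $\Lambda\ge1$ with the following property. For every cone $Q$ of a record, every closed $B$ and every $x\in Q$ there is $y\in Q$ with

$$\nu_B(y)=0,\qquad |(\ell_k-\ell_i)(x-y)|\le\Lambda\nu_B(x)\quad\text{for all }k,i. \tag{6}$$

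A closed set $B$ is *isolated at $x$* if it meets $A(x)$ and $|\ell_k(x)-f(x)|>\Lambda\nu_B(x)$ for all $k\notin B$. In this case

$$B=\{k:|\ell_k(x)-f(x)|\le\nu_B(x)\}. \tag{7}$$

Consequently the sets isolated at $x$ form a chain with at most $d+1$ members. Its smallest member is $A(x)$.

Choose $K>\max\{2N^2,\,3^{c+1}\Gamma(\Lambda+1)\}$ and put

$$s_B=K^{d+1-\dim B}\,\nu_B,\qquad \theta_j=3^{c+1-j}.$$

For $1\le j\le c$ let $\mathcal F_j(x)$ be the family of closed sets meeting both $A(x)$ and $R_j$, and let

$$\rho_j(x)=\min_{B\in\mathcal F_j(x)}s_B(x). \tag{8}$$

Then $\rho_1\ge\rho_2\ge\cdots$, and $\rho_j$ is positive exactly on the open set $U_j=\{x:A(x)\cap R_j=\emptyset\}$.

For $x\in U_j$ let $a_j(x)<f(x)<b_j(x)$ be the values $\ell_i(x)$, $i\in R_j$, nearest to $f(x)$ on either side. A missing value is replaced by $-\infty$ or $+\infty$. Put

$$\ell_k^j=\min\{b_j,\max\{a_j,\ell_k\}\},\qquad u_{j,B}=\sum_{i\in B,\ \lambda(i)=j}\ \sum_{k\in B}|\ell_k^j-\ell_i^j|.$$

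These functions are continuous on $U_j$, and $0\le u_{j,B}\le N^2\nu_B\le s_B/2$. Finally define

$$T_0=\sum_{\lambda(i)=0}\ \sum_{k\in[N]}|\ell_k-\ell_i|,\qquad T_j(x)=\sum_{B\in\mathcal F_j(x)}\big(\theta_j\rho_j(x)-s_B(x)+u_{j,B}(x)\big)_+ \tag{9}$$

for $1\le j\le c$ and $x\in U_j$, and put $T_j=0$ outside $U_j$.

The purpose of $T_j$ is to supply the breaks that correspond to comparisons of level $j$. The interval $[a_j,b_j]$ changes abruptly where $f$ meets a form from $R_j$. Near such points, (9) keeps only comparisons inside a small cluster, which allows $T_j$ to tend to zero.

For $x\in U_j$, call $B\in\mathcal F_j(x)$ *$j$-live at $x$* if $s_B(x)\le2\theta_j\rho_j(x)$.

**PROPOSITION 3.1.** *Every set that is $j$-live at $x$ is isolated at $x$. In a neighbourhood of $x\in U_j$, the minimum in (8) and the sum defining $T_j$ may be taken over the sets that are $j$-live at $x$. The functions $\rho_j$ and $T_j$ are continuous on $\mathbb R^d$.*

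*Proof.* Let $B$ be $j$-live at $x$, and suppose that $|\ell_k(x)-f(x)|\le\Lambda\nu_B(x)$ for some $k\notin B$. The set $B'=\operatorname{cl}(B\cup\{k\})$ belongs to $\mathcal F_j(x)$ and has dimension $\dim B+1$. By (5),
$$s_{B'}(x)\le\Gamma(\Lambda+1)s_B(x)/K<\rho_j(x),$$
a contradiction. Thus $B$ is isolated.

For $y$ near $x$ we have $\mathcal F_j(y)\subset\mathcal F_j(x)$. A live set contains $A(x)$ and therefore belongs to $\mathcal F_j(y)$. Every other $B\in\mathcal F_j(x)$ satisfies $s_B(x)>2\theta_j\rho_j(x)$, so it does not attain the minimum near $x$. Thus $\rho_j$ is continuous near $x$. The term of such a set in (9) vanishes near $x$, since $u_{j,B}\le s_B/2$. This proves the second assertion and continuity on $U_j$.

If $x\notin U_j$, then $A(x)\in\mathcal F_j(y)$ for $y$ near $x$. Hence $0\le\rho_j(y)\le s_{A(x)}(y)\to0$ as $y\to x$. Also $0\le T_j\le2^N\theta_j\rho_j$. □

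It follows that $\rho_j$ and $T_j$ are selections of finitely many linear forms.

**PROPOSITION 3.2.** *The sequence $T_0,-\rho_1,T_1,\dots,-\rho_c,T_c$ and the function $f$ satisfy the assumptions of Proposition 2.1.*

*Proof.* Fix $x$ and a plain vector $v$. Convexity near $x$ will refer to the line $x+\mathbb Rv$.

Let $k\ne i$, $\ell_k(x)=\ell_i(x)$ and $\lambda(i)=j$. Call $(k,i)$ a *visible tie of level $j$* if $j=0$, or if $x\in U_j$ and

$$a_j(x)<\ell_i(x)<b_j(x),\qquad k,i\in B\ \text{ for some }B\in\mathcal F_j(x)\text{ with }s_B(x)<\theta_j\rho_j(x).$$

We use the following observation.

($*$) *Let $B=A(x)$, or let $B$ be $j$-live at $x$. Let $k,i\in B$ be distinct, with $\ell_k(x)=\ell_i(x)$, and in the second case let $\lambda(i)<j$. If no index of level below $\lambda(i)$ has its value weakly between $f(x)$ and $\ell_i(x)$, then $(k,i)$ is a visible tie.*

To prove it, put $r=\lambda(i)$. We may assume $r\ge1$. The hypothesis gives $x\in U_r$ and $a_r(x)<\ell_i(x)<b_r(x)$. If $B$ meets $R_r$, then $B\ne A(x)$, and so
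$$s_B(x)\le2\theta_j\rho_j(x)<\theta_r\rho_r(x).$$
Otherwise let $B'$ attain the minimum $\rho_r(x)$. Both $B$ and $B'$ are isolated, and only $B'$ meets $R_r$. Hence $B\subset B'$, and $s_{B'}(x)<\theta_r\rho_r(x)$. This proves ($*$).

Now let $1\le j\le c$, and suppose that there is no visible tie of level below $j$. We claim:

(a) $-\rho_j$ is convex near $x$;

(b) if $\rho_j$ has zero jump, then $T_j$ is convex near $x$, and its jump is positive when a visible tie of level $j$ exists.

Suppose first that $x\notin U_j$. Applying ($*$) with $B=A(x)$ and $i=\pi(B)\in R_j$ shows that $A(x)=\{i\}$. Then $\rho_j=T_j=0$ near $x$, and there is no visible tie of level $j$.

Suppose next that $x\in U_j$, and let $B$ be $j$-live. Then $\pi(B)\in R_j$. By (7), every index whose value lies weakly between $f(x)$ and $\ell_{\pi(B)}(x)$ belongs to $B$, so its level is at least $\lambda(\pi(B))$. By ($*$), no other index of $B$ has the same value as $\pi(B)$. Thus $s_B$ is linear near $x$, and (a) follows from Proposition 3.1.

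Each $\ell^j_k$ with $k\in B$ is also linear near $x$. This is clear if $a_j(x)<\ell_k(x)<b_j(x)$. If $\ell_k(x)\ge b_j(x)$, then by (7) all indices with value $b_j(x)$ belong to $B$. Let $i$ be one of smallest level among them. Then $i\in R_j$, and ($*$) shows that $i$ is the only index with this value. Hence $\ell_k^j=\ell_i$ near $x$. The case $\ell_k(x)\le a_j(x)$ is symmetric.

Therefore $u_{j,B}$ is convex near $x$. If $\rho_j$ has zero jump, all terms of $T_j$ are convex near $x$. A visible tie $(k,i)$ of level $j$ provides a term that is positive at $x$ and contains the summand $|\ell_k-\ell_i|$. This summand has a positive jump, which proves (b).

Finally, $T_0$ is convex, and its jump is positive if there is a visible tie of level $0$. If visible ties exist and $j$ is their smallest level, then a nonzero jump occurs no later than at $T_j$. By (a) and (b), the first nonzero jump is positive. If there are no visible ties, then (a) and (b) hold for all $j$, so the first nonzero jump, if any, is again positive. In this case ($*$) also shows that $A(x)$ is a singleton, so $f$ has zero jump. □

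**THEOREM 3.1.** *The function $f$ is a difference of two convex functions, each of which is a maximum of $O((c+1)^d\,\Phi(\lambda))$ linear forms.*

*Proof.* Propositions 2.1 and 3.2 give convex functions $h$ and $h+f$. To a plain point $x$ with $A(x)=\{p\}$ attach a *label*, consisting of the record of $(x,p)$ and the chain $\mathcal C$ of sets isolated at $x$.

We first count the labels. Let $Q$ be the cone of the record and let $B\in\mathcal C$. By (7) and the choice of $\pi(B)$, all pairs $(k,\pi(B))$ with $k\in B\setminus\{\pi(B)\}$ are tests. Hence $\nu_B$ is linear on $Q$, and $F_B=\{y\in Q:\nu_B(y)=0\}$ is a face. The point $y\in F_B$ given by (6) satisfies $\ell_k(y)\ne\ell_p(y)$ for all $k\notin B$, because $B$ is isolated. Thus
$$B=\{k:\ell_k=\ell_p\text{ on }F_B\}.$$
So $\mathcal C$ is determined by the record and a chain of faces of $Q$. There are therefore at most $2^{d+1}\Phi(\lambda)$ labels.

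Now consider the points with a given label. For $j>\lambda(p)$ we have $\rho_j=T_j=0$ there. For $1\le j\le\lambda(p)$, Proposition 3.1 allows us to restrict (8) and (9) to the members of $\mathcal C$ that meet $R_j$. The functions $f$, $T_0$ and $s_B$, $B\in\mathcal C$, agree with fixed linear forms at these points. By (R2) and the signs of the tests, so do the functions $u_{j,B}$.

Consequently $h$ and $h+f$ agree with fixed linear forms once we know the signs of the $O(c+1)$ linear forms
$$s_B-s_{B'},\qquad\theta_js_{B'}-s_B+u_{j,B}\qquad(B,B'\in\mathcal C,\ 1\le j\le\lambda(p)).$$
These forms have $O((c+1)^d)$ sign vectors on $\mathbb R^d$. Since the plain points form an open dense set, every linear piece of $h$ and of $h+f$ has been counted. □

## 4. Estimates of the number of pieces

We now choose $\lambda$ so that $\Phi(\lambda)$ is small. The forms will be perturbed for the purpose of counting only.

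**PROPOSITION 4.1.** *Let $Q=\{x:w_t(x)\ge0\text{ for all }t\}$ be a pointed full-dimensional cone in $\mathbb R^d$, given by finitely many nonzero linear forms. Let $Q'$ be given in the same way by forms $w'_t$ sufficiently close to $w_t$. Call a set $S$ of $d-1$ indices a basis if the forms $w'_t$, $t\in S$, are independent and vanish at a common nonzero point of $Q'$. Then the number of flags of $Q$ is at most $(d-1)!$ times the number of bases.*

*Proof.* Fix a flag $F_1\subset\dots\subset F_{d-1}$ and put $F_d=Q$. For $r<d$ let $z_r$ be the sum of all $w_t$ that vanish on $F_r$. It vanishes on $F_r$ but not on $F_{r+1}$, so $z_1,\dots,z_{d-1}$ are independent. Put
$$z(\varepsilon)=\sum_{r=1}^{d-1}\varepsilon^{d-1-r}z_r.$$
For each $S$ the relation
$$z(\varepsilon)\in\operatorname{cone}\{w_t:t\in S\} \tag{10}$$
is a finite system of polynomial inequalities in $\varepsilon$. Choose $\varepsilon_0>0$ so that, for every $S$, it holds either everywhere or nowhere on $(0,\varepsilon_0]$.

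Let $e=\sum_tw_t$. For $w'$ near $w$ the sets $Q'\cap\{e=1\}$ are polytopes, and they converge to $Q\cap\{e=1\}$ as $w'\to w$. The minimum $\mu$ of $z(\varepsilon_0)$ over them therefore tends to $0$. Linear programming duality gives a basis $S$ with
$$z(\varepsilon_0)=\mu e+\sum_{t\in S}\alpha_tw'_t,\qquad\alpha_t\ge0.$$
Evaluation at an interior point of $Q$ shows that the $\alpha_t$ stay bounded. Passing to subsequences with constant $S$, we see that this basis satisfies (10) once $w'$ is close enough to $w$.

Since (10) then holds for all small $\varepsilon$, the span of the $d-1$ forms $w_t$, $t\in S$, contains every $z_r$. These forms are thus independent. Write $z_r=\sum_{t\in S}\beta_{rt}w_t$. By (10), for each $t$ the nonzero coefficient $\beta_{rt}$ with largest $r$ is positive.

Let $S_r=\{t\in S:\beta_{st}\ne0\text{ for some }s\ge r\}$ and $S_d=\emptyset$. We show by downward induction that the forms indexed by $S_r$ vanish on $F_r$. Indeed, on $F_r$ we have
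$$0=z_r=\sum_{t\in S_r\setminus S_{r+1}}\beta_{rt}w_t,$$
where the coefficients are positive and $w_t\ge0$. The span of the forms indexed by $S_r$ contains $z_r,\dots,z_{d-1}$. Hence $|S_r|=d-r$, and their common kernel is the span of $F_r$. The flag is therefore determined by an ordering of $S$. □

Put $n=d-1$. Choose forms $\ell'_k$ with algebraically independent coefficients, so close to $\ell_k$ that Proposition 4.1 applies to every record of every level function with $c=\lceil\log N\rceil$. We also require the strict inequalities of each such record to remain feasible.

Put $g_k(\xi)=\ell'_k(\xi,1)$ for $\xi\in\mathbb R^n$. The differences $g_k-g_i$ along the edges of a forest have algebraically independent coefficients. So any $n$ or fewer of them have independent linear parts, and $n+1$ of them have no common zero.

A *group* at $\xi$ is a maximal set of at least two indices with equal values $g_k(\xi)$. The groups at any point satisfy $\sum_G(|G|-1)\le n$. A *node* is a pair $(\xi,p)$ such that equality holds at $\xi$ and $p\in[N]$. The *depth* $m_G$ of a group at a node is the number of indices whose values lie weakly between $g_p(\xi)$ and the value of $G$.

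**PROPOSITION 4.2.** *Let $Y\subset[N]$, let $E\subset\mathbb R^n$ be an affine subspace of dimension $e\ge1$, and let $m\ge1$. There is a family of $\tilde O((1+|Y|/m)^{e+1})$ subsets of $Y$, each of size $O(m\log N)$, such that every set*
$$\{k\in Y:\alpha\le g_k(\xi)\le\beta\},\qquad\xi\in E,\ \alpha\le\beta,$$
*with at most $m$ elements is contained in a member of the family.*

*Proof.* The graphs of the $g_k$, $k\in Y$, are hyperplanes in $E\times\mathbb R$, and at most $n+1$ of them pass through any point. For a closed segment, consider the set of graphs meeting it and the set of graphs strictly separating its ends. Both depend only on the faces of the arrangement that contain the ends. So there are $O(N^{2e+2})$ sets of each kind. Represent each set to be covered by a vertical segment, and enclose these segments in the interior of a simplex.

Sample each graph independently with probability $1/(2m)$, and add the facet hyperplanes of the simplex. Subdivide barycentrically each cell $P$ of this arrangement inside the simplex. Each vertex lies on $O(1)$ hyperplanes, so $P$ yields $O(|P|)$ simplices. For each pair of simplices of the same cell, possibly equal, list all graphs that meet their convex hull. By (C), the expected number of lists is $\tilde O((1+|Y|/m)^{e+1})$.

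For a suitable constant $C$, with probability at least $3/4$ the sample meets every separating set of size at least $Cm\log N$. In that event all lists have size $O(m\log N)$. Indeed, a graph meeting the convex hull passes through one of its $O(1)$ generating points or strictly separates two of them, and no sampled graph strictly separates two points of a closed cell. Discard all lists exceeding this size bound.

With probability at least $1/2$, a given representing segment meets no sampled graph. It then lies in one cell, and hence in the convex hull of two of its simplices. Each required set is thus covered with probability at least $1/4$. Repeat the sampling $O(\log N)$ times. A union bound and Markov's inequality give the required family. □

**PROPOSITION 4.3.** *The sum of $\prod_G m_G^{-1}$ over all nodes is $\tilde O(N^{n+1})$.*

*Proof.* Order the groups of a node as $G_1,\dots,G_q$ by nonincreasing depth. Put $\gamma_s=|G_s|-1$, and let $m_s$ be the depth of $G_s$ rounded up to a power of two. There are $\tilde O(1)$ possible sequences $(\gamma_s,m_s)$. It suffices to show that each occurs for $\tilde O(N^{n+1}m_1\cdots m_q)$ nodes.

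Let $E_s$ be the affine subspace defined by the equalities within $G_1,\dots,G_s$. Its dimension is $n_s=n-\gamma_1-\dots-\gamma_s$, so $E_0=\mathbb R^n$ and $E_q=\{\xi\}$. Let $Z_s$ consist of the indices whose values at $\xi$ lie in the smallest closed interval containing the values of $p,G_s,\dots,G_q$. Then $Z_{s+1}\subset Z_s$ and $|Z_s|\le2m_s$.

We encode the node step by step, starting with $Y_0=[N]$ and $m_0=2N$. Suppose that $E_{s-1}$ and a set $Y_{s-1}\supset Z_s$ of size $\tilde O(m_{s-1})$ are known. Proposition 4.2 gives $\tilde O((m_{s-1}/m_s)^{n_{s-1}+1})$ choices for a set $Y_s\supset Z_s$ of size $\tilde O(m_s)$. There are then $\tilde O(m_s^{\gamma_s+1})$ choices for $G_s\subset Y_s$, and $G_s$ determines $E_s$. At the end there are $\tilde O(m_q)$ choices for $p\in Y_q$.

Since $n_{s-1}=n_s+\gamma_s$ and $n_q=0$, the number of encodings is, up to a factor $\tilde O(1)$,
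$$m_q\prod_{s=1}^q\Big(\frac{m_{s-1}}{m_s}\Big)^{n_{s-1}+1}m_s^{\gamma_s+1}=m_0^{n+1}m_1\cdots m_q.\qquad\square$$

**PROPOSITION 4.4.** *There is a level function with $c=\lceil\log N\rceil$ and $\Phi(\lambda)=\tilde O(N^d)$.*

*Proof.* Call a node $(\xi,p)$ *admissible* if each of its groups contains an index $i$ such that no index of level below $\lambda(i)$ has its value strictly between $g_p(\xi)$ and $g_i(\xi)$.

Take a record with index $p$ and a basis $S$ of its perturbed cone $Q'$. The $n$ tests in $S$ form a forest. Their common nonzero zero $y\in Q'$ can therefore be normalized to $y=\pm(\xi,1)$. Then $(\xi,p)$ is a node, and each of its groups contains a test from $S$.

The point $y$ is a limit of interior points of $Q'$ that are plain for the perturbed forms. By (R1), these points have the given record. It follows that the node is admissible. Only $O(1)$ orders of the values occur near $\pm(\xi,1)$, and only $O(1)$ pairs of indices are tied there. Each node thus arises from $O(1)$ pairs consisting of a record and a basis. By Proposition 4.1, $\Phi(\lambda)=O(X)$, where $X$ is the number of admissible nodes.

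Choose the levels independently, with $\Pr(\lambda(k)\le j)=2^{j-c}$ for $j=0,\dots,c$. Subtracting the smallest level afterwards changes neither the records nor admissibility. Note that
$$\Pr(2^{\lambda(k)-c}\le t)\le t\quad\text{for all }t\ge0. \tag{11}$$

For a group $G$ of a node, let $\mu_G$ be the number of indices with values strictly between those of $p$ and $G$. Then $m_G\le\mu_G+2(n+1)$. Let $\mathcal E$ be the event that, for every node, group and $j\in\{0,\dots,c\}$ with $2^{j-c}\mu_G\ge C\log N$, one of these $\mu_G$ indices has level at most $j$. There are $O(N^{2n+1})$ nodes, so $\Pr(\mathcal E)\ge1/2$ for a suitable constant $C$.

On $\mathcal E$, every group $G$ of an admissible node contains an index $i$ with $\lambda(i)=0$ or $2^{\lambda(i)-1-c}\mu_G<C\log N$. In both cases
$$2^{\lambda(i)-c}\le C'\log N/m_G$$
for a constant $C'$. By (11), a given group contains an index satisfying this inequality with probability $O(\log N/m_G)$. The groups of a node are disjoint, so these events are independent. Proposition 4.3 now gives $\mathbb E[X\mathbf 1_{\mathcal E}]=\tilde O(N^{n+1})$. Some outcome in $\mathcal E$ therefore has $X=\tilde O(N^d)$. □

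**THEOREM 4.1.** *Let $d\ge1$ and $n\ge1$ be fixed.*

*(a) Every selection of $N$ linear forms on $\mathbb R^d$ has a representation (1) with linear $\varphi_i,\psi_j$ and $|I|,|J|=\tilde O(N^d)$.*

*(b) Every piecewise affine function on $\mathbb R^n$ with at most $N$ components has a representation (1) with affine $\varphi_i,\psi_j$ and $|I|,|J|=\tilde O(N^{n+1})$.*

*Proof.* (a) Delete repeated forms. On each translate of the common kernel of the differences, $f-\ell_1$ is continuous and takes finitely many values, so it is constant. We may therefore subtract $\ell_1$ and pass to the quotient. If the quotient has dimension at most one, the function is a maximum or a minimum of two forms. Otherwise apply Theorem 3.1 and Proposition 4.4.

(b) By (A), $f$ has the form (2). Replace each $f_k(x)=(v_k,x)+\alpha_k$ by $(v_k,x)+\alpha_k\tau$, apply (a) with $d=n+1$, and set $\tau=1$. □

REMARK 4.1. The numbers $\Lambda$, $K$ and $M$ depend on the function and may be very large. They do not enter the bound on the number of pieces.

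## 5. Complete and truncated codifferentials

We first show that the exponents in Theorem 4.1 cannot be lowered when $d\ge2$ and $n\ge1$. The function used is, up to sign, that of Zanotti (2025). Its number of linearity regions directly bounds only the product $|I||J|$, so a separate argument is needed.

**THEOREM 5.1.** *Let $n$ be fixed and $N$ sufficiently large.*

*(a) If $n\ge1$, there is a piecewise affine function on $\mathbb R^n$ with at most $N$ components such that every representation (1) with affine $\varphi_i,\psi_j$ has*
$$|J|\ge N^{n+1}2^{-O(\sqrt{\log N})}.$$

*(b) If $n\ge2$, there is a selection of $N$ linear forms on $\mathbb R^n$ such that every hyperdifferential at the origin has at least $N^n2^{-O(\sqrt{\log N})}$ extreme points in its face $b=0$.*

*Proof.* (a) Put $m=\lfloor N/(2n)\rfloor$, and let $\omega$ be the function given by (D). After a change of sign, at least half of its breakpoints are concave. We can thus choose $t_1<\dots<t_P$, with $P\ge m^22^{-O(\sqrt{\log m})}$, so that a concave breakpoint lies strictly between any two consecutive points. Scale $\omega$ so that $|\omega|<1$ on $[t_1,t_P]$. Put
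$$\sigma(t)=\min_{r=1,\dots,m}(2|t-2r|-1),\qquad f(x)=\max\{\omega(x_1),\sigma(x_2),\dots,\sigma(x_n)\}.$$
Then $f$ has at most $m+2m(n-1)\le N$ components.

Consider the $Pm^{n-1}$ points $(t_s,2r_2,\dots,2r_n)$ with $r_2,\dots,r_n\in[m]$. At each of them $f=\omega(t_s)<1$. We claim that $f$ is not convex on the segment joining any two of them. If they differ in some $r_i$, then $\sigma(x_i)=1$ somewhere on the segment, and $f\ge1$ there. Otherwise $f=\omega(x_1)$ on the segment, which contains a concave breakpoint.

Suppose that one function $\psi_j$ attains the minimum in (1) at two of these points. Then it attains the minimum on the whole segment between them, so $f$ is convex there. This is impossible. Hence $|J|\ge Pm^{n-1}$.

(b) Take the function $f$ from (a) in dimension $n-1$, and homogenize it as in the proof of Theorem 4.1(b). This gives a selection $F$ of $N$ linear forms on $\mathbb R^n$ with $F(x,1)=f(x)$ and $F'(0,\cdot)=F$.

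Any codifferential of $F$ at $0$ expresses $F$ as a convex function plus the minimum of $(w,\cdot)$ over the face $b=0$ of the hyperdifferential. This minimum is always attained at an extreme point. As in (a), no extreme point can attain it at two of the $Pm^{n-2}$ chosen points $(x,1)$. □

The bound in (b) is nearly attained by mappings with the local continuity used in truncated codifferential descent.

**THEOREM 5.2.** *For fixed $n$, every piecewise affine function $f$ on $\mathbb R^n$ with at most $N$ components has a truncated family whose hypodifferentials and hyperdifferentials are polytopes with $\tilde O(N^n)$ vertices. Its remainder in (3) vanishes for $y\in S_\delta(x)$ and $\|\Delta\|<\delta$.*

*Proof.* Let the components $f_k$ be distinct, and consider the hyperplanes $f_k=f_i$. If some of them have no common point, the largest distance from a point to these hyperplanes is bounded below by a positive constant. There are finitely many subfamilies. So there is $\delta>0$ such that the hyperplanes meeting any closed ball of radius $2\delta$ have a common point.

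Fix $x$. Let $\Omega$ be the closed ball of radius $2\delta$ about $x$, and let $z$ be such a common point. The nonempty closed sets $\{y\in\Omega:f(y)=f_k(y)\}$ cover the connected set $\Omega$, so their intersection graph is connected. Hence all components that agree with $f$ somewhere in $\Omega$ take the same value at $z$.

By (A), on $\Omega$ the function $f(y)$ equals this value plus a max-min of at most $N$ linear forms in $y-z$. Theorem 4.1(a) gives a representation (1) on $\Omega$ with $\tilde O(N^n)$ affine functions. Define $D_xf(y)$ by (4) for this representation. The generating points depend continuously on $y$, and (3) is exact whenever $y$ and $y+\Delta$ lie in $\Omega$. □

REMARK 5.1. The points counted in Theorem 5.1(b) have $b=0$. They therefore survive every choice of the truncation parameters in the method of Demyanov et al. (2002). The bound also applies to codifferentials derived from representations (1) with nonlinear smooth pieces.

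REMARK 5.2. Let the $f_k$ in (2) be continuously differentiable. Then $f'(x,\cdot)$ is a selection of at most $N$ linear forms. By Theorem 4.1(a), $f$ has a quasidifferential with $\tilde O(N^n)$ vertices at every point. The standard construction gives $O(N^{2n-2})$, so the bound improves on it for $n\ge3$. By Theorem 5.1(b), the exponent $n$ is sharp for $n\ge2$. We make no claim about continuity in $x$ in this nonlinear case.

## 6. Conclusions

For piecewise affine functions with $N$ components in fixed dimension $n$, the smallest representation as a maximum plus a minimum of affine functions has worst-case size $N^{n+1+o(1)}$. Up to a factor $N^{o(1)}$, this equals the worst-case number of linearity regions of the function itself. For $n\ge2$ the corresponding size for truncated families is $N^{n+o(1)}$, and the same size can already be forced at a single point.

In both cases the upper and lower bounds differ by a factor $2^{O(\sqrt{\log N})}$. The results concern the number of vertices only. They do not bound the magnitude of the coefficients or the number of descent steps. We do not know whether Theorem 5.2 extends to max-min functions of arbitrary smooth components.
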